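# Break-even points by an exchange of paths: A short proof for the two-armed beta-Stacy bandit problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Peluso, Mira and Muliere (2017) state that a two-armed bandit with beta-Stacy priors has stay-with-a-winner and stay-with-a-winner/switch-on-a-loser break-even points, after an exact or a right-censored response. We give a single proof for both points and for both discrete and continuous priors. It uses no dynamic programming and no induction on the horizon: two strategies are drawn as lattice paths, and their tails are exchanged where they first meet. The proof removes a boundary condition, replaces a growth condition by the weakest possible one, and covers infinite horizons. The published hypotheses need some corrections, including a reversed inequality in the continuous case, and we justify each by a counterexample.

**MSC subject classifications:** Primary 62C10; secondary 62N01.

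## 1. Introduction

### 1.1. Problem description

A player pulls one of two independent arms at each stage and wants to maximize the expected discounted sum of the responses. The *expected advantage* of arm 1 is the best expected payoff among strategies that begin with arm 1, minus the best among those that begin with arm 2.

Suppose that arm 1 has been pulled once and has returned $x$, which may be exact or right-censored. Let $D(x)$ be the expected advantage at the second stage. A *stay-with-a-winner* break-even point is a number $b$ such that $D(x)$ is at least the initial advantage exactly when $x\ge b$. A *stay-with-a-winner/switch-on-a-loser* break-even point is a number $d$ such that $D(x)\ge0$ exactly when $x\ge d$. The problem is to show that these points exist.

### 1.2. Related literature

Berry (1972) proves the stay-with-a-winner rule for Bernoulli arms and gives a recursion for the advantage. Rieder and Wagner (1991) extend the rule by dynamic programming and likelihood ratio ordering. Break-even observations for Dirichlet priors are due to Clayton and Berry (1985) with one unknown arm, and to Chattopadhyay (1994) with two; see also Yu (2011a). The shortest argument of this kind that we know is that of Yu (2011b, Section 3) for exponential families. It gets monotonicity by induction on Berry's recursion, and treats continuity and divergence separately.

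Peluso, Mira and Muliere (2017), hereafter PMM, consider the beta-Stacy priors of Walker and Muliere (1997). Their main result consists of their Theorems 4.5, 4.6, 5.6 and 5.7, which rest on Berry's recursion and five inductions on the horizon.

Our tools are classical. Strategies are treated as lattice paths by Mandelbaum (1986). Exchanging two paths at their first meeting is the device of Karlin and McGregor (1959), and the resulting inequality is one of increasing differences in the sense of Topkis (1978). Ordering two sequences through their successive conditional laws is standard (Kamae, Krengel and O'Brien 1977). We are not aware of an earlier proof of the break-even theorems along these lines.

### 1.3. Our contribution

Let $\mu_x$ be the posterior mean of arm 1, $\nu$ the prior mean of arm 2, $a_1\ge a_2\ge\cdots$ the discounts, and $C=\sum_{k\ge2}a_k$. The whole proof consists in showing that, for $x\le x'$,
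$$0\le D(x')-D(x)\le C(\mu_{x'}-\mu_x),\qquad D(x)\ge a_2\mu_x-C\nu .$$
Since $\mu_x$ is explicit, the monotonicity, continuity and divergence of $D$ follow at once.

Read literally, the theorems of PMM are false, so we specify the statement that we prove. Here $\alpha,\beta$ are the parameters of arm 1.

1. **Monotonicity condition.** We assume that $\alpha+\beta$ is nondecreasing. In the discrete case this is exactly PMM's hypothesis. In the continuous case they print $-\beta'\ge\alpha'$, but their Remark 5.2 describes this as the analogue of the discrete condition, satisfied by constant $\beta$. That description requires $-\beta'\le\alpha'$, which is our condition. With the printed sign their Theorems 5.6 and 5.7 fail (Section 5.2).
2. **Growth condition.** Finite break-even points need $a_2>0$ and a growth condition. PMM use both in their proofs, but leave the first implicit and omit the second from the discrete statements. Our growth condition is weaker than theirs and cannot be relaxed (Section 5.1).
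3. **Future responses.** The observation $x$ may be of either type. PMM give no law for future censoring levels, and we compute the advantage with future responses observed exactly. If they too are censored, the result can fail even for Dirichlet priors (Section 5.3).

### 1.4. Outline of the paper

Section 2 orders the responses that follow two different observations. Section 3 writes strategies as paths, and Section 4 proves the theorem. Section 5, which the proof does not use, contains the counterexamples. Section 6 concludes.

## 2. Beta-Stacy process preliminaries

### 2.1. Posterior properties

Responses take values in $T=\mathbb N=\{0,1,\dots\}$ (the discrete case) or in $T=[0,\infty)$ (the continuous case). The prior $BS(\alpha,\beta)$ is specified by a nondecreasing function $\alpha$ with $\alpha(0)=0$ and a positive function $\beta$. In the discrete case both are constant on each interval $[t,t+1)$, $t\in\mathbb N$. In the continuous case both are continuous. We write $\alpha\{s\}$ for the jump of $\alpha$ at $s$, and $\alpha_c$ for its continuous part.

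An observation censored at $x$ says that the response exceeds $x$. For data $\mathbf x$, let $N_{\mathbf x}\{s\}$ count the exact observations equal to $s$. Let $M_{\mathbf x}(s)$ count the exact observations $>s$ together with the censored observations $\ge s$. We need only the following fact about the prior.

**Theorem 2.1** (Walker and Muliere 1997). *Let the responses be i.i.d. from $F$ given $F\sim BS(\alpha,\beta)$. Given $\mathbf x$, the law of $F$ is $BS(\alpha+N_{\mathbf x},\beta+M_{\mathbf x})$, and the next response exceeds $t$ with probability*
$$S_{\mathbf x}(t)=\exp\left\{-\int_0^t\frac{d\alpha_c}{B}\right\}\prod_{s\le t}\frac{B(s)}{B(s)+\alpha\{s\}+N_{\mathbf x}\{s\}},\qquad B=\beta+M_{\mathbf x}.\tag{1}$$

Let $S$ be the function (1) with no data, and let $S^*$ be the same function with $\beta+1$ in place of $\beta$. The prior mean $\mu=\int_0^\infty S$ is assumed finite, as it must be for the advantage to be defined. Beyond the largest observation $S_{\mathbf x}$ is a constant multiple of $S$, so all posterior means are finite.

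For a single observation $x$, integrating (1) over $t<x$ and over $t\ge x$ gives the posterior mean
$$\mu_x=\int_0^xS^*(t)\,dt+\kappa(x)\frac{S^*(x)}{S(x)}\int_x^\infty S(t)\,dt,\tag{2}$$
where $\kappa=\beta/(\beta+1)$ if $x$ is exact and $\kappa=1$ if $x$ is censored.

Our two conditions are
$$\gamma:=\alpha+\beta\ \text{ is nondecreasing},\tag{M}$$
$$\int_0^\infty S^*(t)\,dt=\infty .\tag{G}$$
In the discrete case (M) reads $\beta(t)\le\beta(t+1)+\alpha\{t+1\}$. The growth conditions in Propositions 4.3 and 5.4 of PMM both say that $\lim_{t\to\infty}S^*(t)>0$, which implies (G).

### 2.2. Ordering of future responses

Let $U_1,U_2,\dots$ be independent and uniform on $(0,1)$. By Theorem 2.1, the responses that follow an observation $x$ can be generated as
$$X_j=\min\{t\ge0:\ S_{[x,X_1,\dots,X_{j-1}]}(t)\le U_j\},\qquad j\ge1.\tag{3}$$
They are exchangeable, with mean $\mu_x$. Let $X'_j$ be generated from $x'$ with the same uniforms.

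**Proposition 2.2.** *Assume (M). If $x\le x'$ are both exact or both censored, then $X_j\le X'_j$ for all $j$.*

*Proof.* For $k$ exact observations $\mathbf z$, with $B=\beta+M_{\mathbf z}$ and $t\in T$, formula (1) can be rewritten as
$$S_{\mathbf z}(t)=\frac{B(t)}{\beta(0)+k}\times\begin{cases}\displaystyle\prod_{s=1}^t\frac{B(s-1)}{B(s-1)+\gamma\{s\}}&\text{(discrete case)},\\[3mm] \displaystyle\exp\left\{-\int_0^t\frac{d\gamma}{B}\right\}&\text{(continuous case)}.\end{cases}\tag{4}$$
Indeed, in the discrete case the denominator in (1) is $\beta(0)+k$ at $s=0$, and $B(s-1)+\gamma\{s\}$ at $s\ge1$. In the continuous case, substitute $d\alpha=d\gamma-d\beta$ and use the chain rule
$$\exp\left\{\int_0^t\frac{d\beta}{B}\right\}\prod_{s\le t}\frac{B(s)}{B(s-)}=\frac{B(t)}{B(0-)},\qquad B(0-):=\beta(0)+k.$$

Raising an observation raises $B$, and under (M) every factor in (4) is nondecreasing in $B$. Hence $S_{\mathbf z}$ is nondecreasing in each exact observation. For exact $x\le x'$, formula (3) now gives $X_j\le X'_j$ successively for $j=1,2,\dots$.

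For censored $x\le x'$ we show successively that $X_j\le X_j'$, with equality whenever $X_j\le x$. Suppose that the earlier responses $\mathbf z$ and $\mathbf z'$ are related in this way. Their counts $M$ and $N$ then agree on $[0,x]$, so $S_{[x,\mathbf z]}=S_{[x',\mathbf z']}$ on $[0,x]$. For $t>x$,
$$\frac{S_{[x,\mathbf z]}(t)}{S_{[x,\mathbf z]}(x)}=\frac{S_{\mathbf z}(t)}{S_{\mathbf z}(x)}\le\frac{S_{\mathbf z'}(t)}{S_{\mathbf z'}(x)}\le\frac{S_{[x',\mathbf z']}(t)}{S_{[x',\mathbf z']}(x)}.$$
The equality holds because censoring at $x$ changes no count beyond $x$. The first inequality follows from (4), since $M_{\mathbf z}\le M_{\mathbf z'}$ with equality at $x$. The second follows from (1), since a censored observation only raises $B$. Thus $S_{[x,\mathbf z]}\le S_{[x',\mathbf z']}$, with equality on $[0,x]$, and by (3) the next two responses are related as required. □

**Remark 2.3.** A Dirichlet prior has constant $\gamma$, and (4) is then the Pólya urn formula. In general (4) is that formula times a correction, as in the estimator of Susarla and Van Ryzin (1976). Some comparison like Proposition 2.2 is also needed in a proof by backward induction, because the law of the next response depends on $x$. The induction step in PMM does not address this dependence.

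## 3. The discrete-stage two-armed bandit problem

### 3.1. Expected payoff and advantage

Arm 1 has prior $BS(\alpha,\beta)$. Arm 2 has an independent prior, beta-Stacy or not, with nonnegative responses of finite mean $\nu$. The discount sequence $\mathbf A=(a_1,a_2,\dots)$ is nonnegative and nonincreasing, with $|\mathbf A|:=\sum_ka_k<\infty$. A finite horizon $n$ corresponds to $a_k=0$ for $k>n$. We put $\mathbf A^1=(a_2,a_3,\dots)$.

Let $X_j$ and $Y_j$ be the responses to the $j$-th pull of arm 1 and of arm 2. As responses are conditionally i.i.d., numbering them by pull instead of by stage does not change the problem. A strategy traces a path $p=(p_k)$, where $p_k$ is the number of pulls of arm 1 in the first $k$ stages. Since $a_m=\sum_{k\ge m}(a_k-a_{k+1})$, its discounted payoff is
$$R(p,X)=\sum_{k\ge1}(a_k-a_{k+1})\Big(\sum_{j\le p_k}X_j+\sum_{j\le k-p_k}Y_j\Big).\tag{5}$$
This is bounded by the integrable variable $\sum_ja_j(X_j+Y_j)$.

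Let $W^i(\mathbf A)$ be the supremum of $\mathbb E R$ over strategies that begin with arm $i$, and let $\Delta(\mathbf A)=W^1(\mathbf A)-W^2(\mathbf A)$. We write $W^i_x$ and $\Delta_x$ when the prior of arm 1 is replaced by its posterior given $x$. Thus $D(x)=\Delta_x(\mathbf A^1)$.

### 3.2. A common set of strategies

Generate $X$ by (3), with $U$ independent of $Y$. The next lemma says that randomization does not help the player. It lets us use the same strategies for every $x$.

**Lemma 3.1.** *The values $W^i_x(\mathbf A)$ are unchanged if the $j$-th pull of arm 1 shows the player $U_j$ instead of $X_j$.*

*Proof.* The player loses nothing, since $U_1,\dots,U_j$ determine $X_1,\dots,X_j$.

For the converse we use the distributional transform (Rüschendorf 2009). If $Z$ has survival function $G$ and $V$ is an independent uniform, then $U=(1-V)G(Z)+VG(Z-)$ is uniform, and $Z=\min\{t:G(t)\le U\}$ almost surely. Applying this conditionally on the past, we may construct $(U,X,Y)$ by first drawing $X$, $Y$ and independent uniforms $V_1,V_2,\dots$, and then computing $U_j$ from $X_1,\dots,X_j$ and $V_j$. For fixed $(V_j)$, a strategy that sees the $U_j$ is an ordinary strategy. If it begins with arm $i$, its conditional expected payoff is therefore at most $W^i_x(\mathbf A)$. □

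## 4. Bandit solution with discrete or continuous beta-Stacy processes

### 4.1. Monotonicity and continuity of the expected advantage

**Proposition 4.1.** *Assume (M). If $x\le x'$ are both exact or both censored, then*
$$0\le\Delta_{x'}(\mathbf A)-\Delta_x(\mathbf A)\le|\mathbf A|\,(\mu_{x'}-\mu_x).\tag{6}$$

*Proof.* By Lemma 3.1 we may use strategies that observe $U$ and $Y$ in both problems. By Proposition 2.2, $X_j\le X_j'$ for all $j$.

Take a strategy $p$ that begins with arm 1 and a strategy $q$ that begins with arm 2, and run both on the same $(U,Y)$. Let $\tau\le\infty$ be the first $k\ge1$ with $p_k=q_k$. The difference $p_k-q_k$ starts at $1$ and moves by at most $1$ per stage, so $p_k>q_k$ for $1\le k<\tau$. Exchange the tails of the two paths:
$$(\tilde p_k,\tilde q_k)=\begin{cases}(p_k,q_k),&k<\tau,\\ (q_k,p_k),&k\ge\tau.\end{cases}$$

The new paths are again strategies. A player who has followed $p$ for $k$ stages can replay the first $k$ stages of $q$ on the $k$ values she holds. We have $q_k=p_k$ exactly when the replay never asks for a value that she lacks. She therefore recognizes $\tau$ when it occurs, and she then holds all the data needed to continue as $q$. The same is true with $p$ and $q$ interchanged.

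Now compare payoffs using (5). The terms with $k\ge\tau$ cancel, and so do all terms involving $Y$. What remains is
$$R(\tilde p,X')+R(\tilde q,X)-R(p,X)-R(q,X')=\sum_{1\le k<\tau}(a_k-a_{k+1})\sum_{q_k<j\le p_k}(X'_j-X_j)\ \ge\ 0.$$
Since $\tilde p$ begins with arm 1 and $\tilde q$ with arm 2, taking expectations and then suprema over $p$ and $q$ gives
$$W^1_{x'}+W^2_x\ge W^1_x+W^2_{x'}.$$
This is the left inequality in (6).

For any strategy $p$, formula (5) and $p_k\le k$ give
$$0\le R(p,X')-R(p,X)\le\sum_ja_j(X_j'-X_j).$$
Hence $0\le W^i_{x'}-W^i_x\le|\mathbf A|(\mu_{x'}-\mu_x)$ for $i=1,2$, which implies the right inequality. □

### 4.2. Existence of break-even points

**Proposition 4.2.** *For every exact or censored $x$,*
$$a_1\mu_x-|\mathbf A|\nu\le\Delta_x(\mathbf A)\le|\mathbf A|\mu_x-a_1\nu.\tag{7}$$

*Proof.* Always pulling arm 1 gives $W^1_x\ge|\mathbf A|\mu_x$. A strategy that begins with arm 2 has $0\le p_k\le k-1$, so (5) gives $W^2_x\le(|\mathbf A|-a_1)\mu_x+|\mathbf A|\nu$. Subtracting yields the lower bound. The upper bound follows by interchanging the arms. □

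**Theorem 4.3.** *Let arm 1 have a discrete or continuous beta-Stacy prior satisfying (M) and (G), and let $a_2>0$. Fix the type of the first observation, exact or right-censored. Then there exist $b,d\in T$ such that, for all $x\in T$,*
$$\Delta_x(\mathbf A^1)\ge\Delta(\mathbf A)\iff x\ge b,\qquad\qquad\Delta_x(\mathbf A^1)\ge0\iff x\ge d.$$

*Proof.* Apply the two propositions to $\mathbf A^1$. By (6), $D(x)=\Delta_x(\mathbf A^1)$ is nondecreasing. In the continuous case $\mu_x$ is continuous by (2), so $D$ is continuous by (6). By (7), (2) and (G),
$$D(x)\ge a_2\int_0^xS^*(t)\,dt-|\mathbf A^1|\nu\longrightarrow\infty\qquad(x\to\infty).$$
For every real $\ell$, the set $\{x\in T:D(x)\ge\ell\}$ is therefore of the form $\{x\in T:x\ge x_\ell\}$ with $x_\ell\in T$. Take $\ell=\Delta(\mathbf A)$ and $\ell=0$. □

**Remark 4.4.** PMM also assume $D(0)\le0$ for the existence of $d$. This is not needed. In the continuous case, $D(0)\le\ell$ gives the further conclusion $D(x_\ell)=\ell$, for both types of observation. If (G) or $a_2>0$ is dropped, the theorem still holds with $b,d\in T\cup\{\infty\}$.

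**Remark 4.5.** The theorem also holds at later stages, after any history of arm 2 and any exact history $\mathbf w$ of arm 1. One includes $\mathbf w$ in both samples in Proposition 2.2. Formula (2) holds with the parameters updated by $\mathbf w$, and the tail of $S^*$ changes only by a constant factor. The posterior mean is then right-continuous in $x$, which suffices for the last step of the proof.

## 5. Examples

The examples below explain the three points of Section 1.3. In the first two we take $\mathbf A=(a_1,1,0,\dots)$ with $a_1\ge1$. Writing $\nu_y$ for the posterior mean of arm 2 given $y$, we then have
$$D(x)=\mu_x-\nu,\qquad\Delta(\mathbf A)=a_1(\mu-\nu)+\mathbb E\max(\mu_{X_1},\nu)-\mathbb E\max(\mu,\nu_{Y_1}).\tag{8}$$

### 5.1. Necessity of the growth condition

Suppose that $\mu^*=\int_0^\infty S^*<\infty$. An instance satisfying (M) is the discrete prior with $\beta\equiv1$ and $\alpha\{t\}=1$ for $t\ge1$, where $\mu=2$ and $\mu^*=3$. By (1), $S_x\le S^*$, so $\mu_x\le\mu^*$.

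If $\nu<\mu$ and $a_1$ is large, (8) gives $D(x)<\Delta(\mathbf A)$ for every $x$, so there is no finite $b$. For any discount sequence with $a_2>0$, (7) gives $D<0$ everywhere once $a_2\nu>|\mathbf A^1|\mu^*$. Thus, under (M), condition (G) is necessary and sufficient for $d$ to be finite against every second arm.

Finally, if $a_1>a_2=0$, then $D\equiv0$ and $\Delta(\mathbf A)=a_1(\mu-\nu)$. There is no finite $b$ when $\mu>\nu$.

### 5.2. The sign in the continuous case

Choose a smooth positive $\beta$ with $\beta(0)=1$, with $\beta'\le-\beta$ everywhere, and with $\beta'<-3$ at the points $0$ and $3$. Let $\alpha'=\beta$, so that the printed condition $-\beta'\ge\alpha'$ holds. Then $S(t)=e^{-t}$ and $\mu=1$. Also $S^*\ge1/2$, because
$$\int_0^\infty\frac{d\alpha}{\beta+1}\le\int_0^\infty\frac{-d\beta}{\beta+1}=\log2 .$$
Hence PMM's growth condition holds too. For exact $x$, formula (2) gives $\mu_0=1/2$, $\mu_3>3/2$ and
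$$\frac{d\mu_x}{dx}=S^*(x)\,\frac{1+2\beta(x)+\beta'(x)}{(1+\beta(x))^2}.$$
This derivative is negative at $0$ and at $3$.

Take $\nu=\mu_3$. Then $D(0)<0$ and $D(3)=0$, while $D<0$ just to the right of $3$. So no point $d$ exists.

Next let arm 2 be Dirichlet with unit mass and an exponential base measure of mean $2$. Then $\nu_y=1+y/2\ge\mu$, and (8) gives $\Delta(\mathbf A)=-a_1+\mathbb E(\mu_{X_1}-2)^+$. With $a_1=3/2+\mathbb E(\mu_{X_1}-2)^+$ we get $D(0)=\Delta(\mathbf A)$, while $D<\Delta(\mathbf A)$ just to the right of $0$. So no point $b$ exists.

This refutes Theorems 5.6 and 5.7 of PMM as printed. The example uses exact observations, and we make no claim about censored observations when (M) fails.

### 5.3. Censoring of future responses

Let arm 1 be Dirichlet, with $\alpha(t)=1-e^{-t}$ and $\beta(t)=e^{-t}$. Let arm 2 be Dirichlet with a base measure on $(1,\infty)$ of mean $\nu=1+\varepsilon$, where $\varepsilon=1/(6e+3)$. Take $\mathbf A=(1,1,1,0,\dots)$. Suppose that $x$ is exact, but that later responses of arm 1 are censored when they exceed $1$.

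The next response $Z$ of arm 1 equals $x$ with probability $1/2$ and is otherwise standard exponential, so $\mu_x=(1+x)/2$. Let $m$ be the conditional mean of $(1+x+Z)/3$ given what is observed of $Z$. Then
$$D(x)=\mathbb E(m-\nu)^+-\mathbb E(\nu_{Y_1}-\mu_x)^+ .$$
At $x=0$ we have $m\le1$, so $D(0)<0$.

The second expectation is continuous in $x$ and equals $\varepsilon$ at $x=1$. For $x$ near $1$, only the censored outcome contributes to the first. At $x=1$ this outcome has probability $1/(2e)$ and gives $m=4/3$, so it contributes $(1/3-\varepsilon)/(2e)=\varepsilon$. Thus $D(1)=0$.

For $x>1$ the censored outcome also contains the atom $Z=x$, on which $(1+x+Z)/3-\nu\to-\varepsilon$ as $x\downarrow1$. Hence $D(x)\to-\varepsilon/2$ as $x\downarrow1$, and no point $d$ exists.

## 6. Conclusions and further directions

The break-even theorems follow from an ordering of future responses and one exchange of paths. The beta-Stacy prior enters only through Proposition 2.2 and the mean (2). Inequality (6) therefore holds for any prior for which the construction (3) yields ordered responses, and it would be useful to know which neutral to the right priors have this property. In view of Section 5.3, another question is which mechanisms for censoring future responses preserve the existence of break-even points.
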